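# A SHORT PROOF OF MURTHY'S THEOREMS ON DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Murthy [2] extended Parzen's theorems [3] on the consistency and asymptotic normality of window estimators to distributions with jumps, at points where both the distribution and its density are continuous. This note derives both of Murthy's theorems from one dominated convergence argument, applied directly to the characteristic function of the estimator. The proof needs no truncation of the series of jumps, no moment of order $2+\delta$, and no central limit theorem for arrays. Consistency needs no variance either, so it extends to windows that are not square integrable. Normality is proved for square integrable windows, with a nondegenerate limit where the density is positive.

If jumps accumulate at the point of estimation, we use the summability condition of Murthy's lemma and the bounds on the window that his proof takes for granted. His theorems are printed without these conditions. Section 5 shows that the consistency theorem is false if either is omitted.

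**1. The estimators and the assumptions.** Let $X,X_1,X_2,\dots$ be independent with distribution $F$, consisting of an absolutely continuous part with density $f$ and of jumps $S_\nu$ at points $x_\nu$. Fix a point $x_0$ at which $F$ and $f$ are continuous. A *window* is a Borel function $K:\mathbb R\to[0,\infty)$ such that

$$\int K(u)\,du=1,\qquad \lim_{|u|\to\infty}uK(u)=0. \tag{1.1}$$

The symmetry assumed in [2] is not needed. Let $B_n>0$ satisfy $B_n\to\infty$ and $B_n/n\to0$. The estimator of Rosenblatt [4] and Parzen [3] is

$$f_n(x_0)=\frac{B_n}{n}\sum_{j=1}^nK\big(B_n(X_j-x_0)\big). \tag{1.2}$$

Call a Borel function $H\ge0$ *admissible* if it is integrable, $uH(u)\to0$ as $|u|\to\infty$, and at least one of the following holds:

(a) $\sum_\nu S_\nu/|x_\nu-x_0|<\infty$ and $uH(u)$ is bounded;

(b) some neighbourhood of $x_0$ contains no jump.

The proof in [2] uses admissibility, in the form (a), of $K$ and $K^2$ for consistency, and also of $K^{2+\delta}$ for normality. We need only $K$ for consistency, and $K$ and $K^2$ for normality. In particular, both theorems below apply to every bounded window when the series in (a) converges.

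The earlier proofs known to me follow Parzen's plan. They find the asymptotic moments by a lemma of Bochner's type, deduce consistency from the variance, and deduce normality from Lyapunov's or Lindeberg's theorem. Consistency proofs are surveyed in [6]. Other treatments of distributions with jumps include [7] and [5]; the latter modifies the estimator and studies its integrated error.

The ingredients used here are classical. Rescaling a bounded density under the integral sign is standard. The factorization $BK(Bx)=|Bx|K(Bx)/|x|$ is used in [2] and [3]. The use of characteristic functions follows the usual proofs of the weak law and the central limit theorem; see [1]. The simplification comes from putting the jumps and the distant part of the density into one finite measure, and letting the integrand in the lemma depend on $n$.

Besides dominated convergence, we use Lévy's continuity theorem: pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution. We also use the elementary facts

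$$|e^{iy}-1|\le|y|,\qquad |e^{iy}-1-iy|\le \tfrac12y^2,\qquad \Big(1+\frac{c+o(1)}{n}\Big)^n\to e^c, \tag{1.3}$$

for real $y$ and complex $c$.

In the proofs we translate so that $x_0=0$, and write

$$B=B_n,\qquad m=n/B,\qquad W=K(BX).$$

Then $m\to\infty$, and $f_n(0)$ is the sum of $n$ independent copies of $W/m$.

**2. A lemma, and the asymptotic unbiasedness of $f_n(x_0)$.**

LEMMA. *Let $H$ be admissible. Let $\varphi_n$ be complex Borel functions such that $\varphi_n\to\varphi$ pointwise and $|\varphi_n|\le CH$ for a constant $C$. Then*

$$B\,E\varphi_n(BX)\to f(0)\int\varphi(u)\,du. \tag{2.1}$$

PROOF. Choose an interval $I=(-r,r)$ on which $f$ is bounded and which, in case (b), contains no jump. Put $g=f1_I$. Let $\rho$ be the measure with density $f(x)/|x|$ outside $I$ and with masses $S_\nu/|x_\nu|$ at the points $x_\nu$. In either case $\rho$ is finite and has no mass at $0$. Since $dF=g\,dx+|x|\,d\rho$,

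$$B\,E\varphi_n(BX)=\int\varphi_n(u)\,g(u/B)\,du+\int|Bx|\,\varphi_n(Bx)\,d\rho(x). \tag{2.2}$$

The first integrand tends to $f(0)\varphi(u)$ and is dominated by $C(\sup g)H(u)$. The second has modulus at most $C|Bx|H(Bx)$, which tends to $0$ for every $x\neq0$. This quantity is also uniformly bounded: in case (a) by hypothesis, and in case (b) for large $n$ on the set $|x|\ge r$, which carries $\rho$. So both integrals exist for large $n$, and dominated convergence gives (2.1). ∎

For admissible $K$, the choice $\varphi_n=K$ gives asymptotic unbiasedness:

$$Ef_n(0)=B\,EW\to f(0). \tag{2.3}$$

**3. The consistency of $f_n(x_0)$.** Let $K$ be admissible. Fix a real $t$ and take

$$\varphi_n=m\,(e^{itK/m}-1).$$

Then $|\varphi_n|\le|t|K$ and $\varphi_n\to itK$. As $Bm=n$, the lemma says that $n(Ee^{itW/m}-1)\to itf(0)$. Therefore

$$Ee^{itf_n(0)}=\Big(1+\frac{itf(0)+o(1)}{n}\Big)^n\to e^{itf(0)}. \tag{3.1}$$

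Convergence in distribution to a constant is convergence in probability, so we have

THEOREM 1. *Let $F$ and $f$ be continuous at $x_0$, let $K$ be an admissible window, and let $B_n\to\infty$ and $B_n/n\to0$. Then $Ef_n(x_0)\to f(x_0)$, and $f_n(x_0)\to f(x_0)$ in probability.*

**4. Asymptotic normality of $f_n(x_0)$.** Let $K^2$ be admissible too, and put $\sigma^2=f(0)\int K^2$. Fix a real $t$, write $s=t/\sqrt m$ and $a=EW$, and take

$$\varphi_n=m\,(e^{isK}-1-isK).$$

Then $|\varphi_n|\le\frac12t^2K^2$ and $\varphi_n\to-\frac12t^2K^2$. The lemma gives

$$Ee^{isW}=1+isa-\frac{\frac12t^2\sigma^2+o(1)}{n}. \tag{4.1}$$

By (2.3), $n(sa)^2=t^2(Ba)^2/B\to0$. Hence $1+isa=e^{isa}+o(1/n)$ and $e^{-isa}\to1$. Multiplying (4.1) by $e^{-isa}$ and taking the $n$th power, we get

$$Ee^{it\sqrt m\,(f_n(0)-Ef_n(0))}=\Big(1-\frac{\frac12t^2\sigma^2+o(1)}{n}\Big)^n\to e^{-t^2\sigma^2/2}. \tag{4.2}$$

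This proves normality. Murthy's variance formula was not needed, but it follows on taking $\varphi_n=K^2$:

$$m\operatorname{Var}f_n(0)=B\,EW^2-(Ba)^2/B\to\sigma^2. \tag{4.3}$$

From (2.3), (4.2) and (4.3) we obtain

THEOREM 2. *In addition to the hypotheses of Theorem 1, let $K^2$ be admissible, and put $\sigma^2=f(x_0)\int K^2(u)\,du$. Then*

$$\sqrt{n/B_n}\,\big(f_n(x_0)-Ef_n(x_0)\big)\to N(0,\sigma^2)$$

*in distribution, where $N(0,0)$ is the unit mass at $0$. Moreover $(n/B_n)\operatorname{Var}f_n(x_0)\to\sigma^2$, so that $f_n(x_0)\to f(x_0)$ in mean square. If $f(x_0)>0$, then*

$$\frac{f_n(x_0)-Ef_n(x_0)}{\sqrt{\operatorname{Var}f_n(x_0)}}\to N(0,1)\quad\text{in distribution.} \tag{4.4}$$

**5. Remarks on the hypotheses.** The proofs are complete. This section explains why the statements above contain conditions that are absent from the printed theorems of [2]. Throughout, $x_0=0$ and $K_0=\frac12 1_{[-1,1]}$.

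(i) *The series condition cannot be omitted from Theorem 1.* Let $F$ have mass $1/(k(k+1))$ at $1/k$ for $k\ge1$. Then $f\equiv0$ and $F$ is continuous at $0$. Take $K=K_0$ and integer $B$. Now $2mf_n(0)$ is binomial with parameters $n$ and $1/B$, so it has mean $m$ and variance at most $m$. Hence $f_n(0)\to\frac12\neq f(0)$ in probability.

(ii) *The bound on $uK(u)$ cannot be omitted from (a).* Let $F$ have mass $3\cdot4^{-k}$ at $2^{-k}$ for $k\ge1$, so that the series in (a) converges. Obtain a window $K$ from $K_0$ by setting $K(\pm2^{-k})=4^k$ for $k\ge1$. Then $EK(2^jX)=\infty$ for every $j\geq1$.

By the strong law of large numbers, there are increasing integers $n_j\ge4^j$ such that, for all $n\ge n_j$, the estimator with $B=2^j$ exceeds $j$ with probability at least $1-1/j$. Put $B_n=2^j$ for $n_j\le n<n_{j+1}$. Then $B_n\to\infty$ and $B_n/n\to0$, but $f_n(0)\to\infty$ in probability.

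(iii) *Theorem 2 needs a condition on $K^2$.* The window equal to $\frac16|u|^{-2/3}$ for $0<|u|\le1$, and to $0$ elsewhere, is not square integrable, contrary to (4.5) of [2]. It gives infinite variance whenever $f(0)>0$. Theorem 1 still applies to it when the series in (a) converges.

The bound on $uK^2(u)$ in (a) cannot be omitted either. In example (ii), set $K(\pm2^{-k})=2^k$ instead. Then $K$ is admissible and square integrable, but the variance is infinite for every $B=2^j$.

(iv) *Positivity of $f(x_0)$ cannot be omitted from (4.4).* Take $f(x)=|x|$ on $[-1,1]$, $K=K_0$ and $B=\sqrt n$. Then $2mf_n(0)$ is binomial with parameters $n$ and $1/n$. The standardized estimator therefore has a centred Poisson limit.

(v) *For a bounded window and $f(x_0)>0$, (4.4) holds even without the series condition.* Here $a=EW\to0$ by bounded convergence, so Fatou's lemma gives

$$\liminf B\operatorname{Var}W\ \ge\ \liminf\int(K(u)-a)^2f(u/B)\,du\ \ge\ \sigma^2>0.$$

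Thus $n\operatorname{Var}W\to\infty$. The variable $Y=(W-a)/\sqrt{n\operatorname{Var}W}$ has mean $0$ and variance $1/n$, and $|Y|$ is bounded by a constant tending to $0$. Hence $E|Y|^3=o(1/n)$, and Taylor's formula gives $Ee^{itY}=1-(\frac12t^2+o(1))/n$. Taking the $n$th power proves (4.4).
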